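# Kernel Optimal Matching for Data-Dependent Generalized Average Treatment Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** In observational studies, the population over which a treatment effect is averaged is often chosen after the covariates and treatment assignments have been inspected. Kallus and Santacatterina (2019) proved that Kernel Optimal Matching (KOM) is root-$n$ consistent for a given target population, and related kernel estimators are known to be efficient for prespecified targets. We allow the target weights $V$ to be an arbitrary function of the design. Our main result is a finite-sample bound on the worst-case conditional mean squared error of KOM that holds for all targets at once. It involves no complexity measure of the selection rule and no lower bound on the propensity score. It yields root-$n$ consistency under a $V^2\log V$ moment condition, a variance bound with the constant of the prespecified efficiency bound, and, under regularity conditions, asymptotic normality. The moment condition is sharp: with a Gaussian kernel in a randomized experiment, no factor of smaller order can replace the logarithm. As an application, we find the limit law of the integer-constrained KOSATE estimator. Under homoskedasticity and variance-matched penalties, its variance is strictly below that of every trimming rule that retains the same fraction of units.

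## 1 Introduction

An average causal effect is always an average over some population. When treated and control units overlap poorly, analysts often let the data decide what that population is. They trim on an estimated propensity score (Crump et al., 2009), use estimated overlap weights (Li et al., 2018), or discard units that cannot be matched. Kallus and Santacatterina (2019), henceforth KS, unify such estimands as the Generalized Average Treatment Effect (GATE), indexed by target weights $V_{1:n}$. They estimate it by KOM. They also optimize over $V_{1:n}$, which gives the Kernel Optimal Weighted ATE (KOWATE) and the Kernel Optimal SATE (KOSATE).

The main theorem of KS, their Theorem 3.3, states that KOM is root-$n$ consistent for given $V_{1:n}$. It assumes strict overlap, a correctly specified kernel model and $\mathbb E[V_i^2]<\infty$. Stronger conclusions are known for closely related estimators when the target is fixed in advance (Hirshberg et al., 2019; Hirshberg and Wager, 2021). These analyses rest on the fact that inverse probability weights balance the target on average. That fact can fail once the target depends on the whole vector of assignments. Section 5, in the Supplementary Material, discusses this literature.

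In this paper we study the unmodified KOM estimator, with its nonnegative and normalized weights, for any target selected from the design. First, we prove a finite-sample inequality that is simultaneous over all targets (Theorem 1). The price of selection is a relative entropy between two distributions on the $n$ units. Second, we obtain root-$n$ consistency without strict overlap, a variance bound with leading constant one, and a central limit theorem (Theorem 2). The selected target need not converge to anything. Third, we show that the resulting $V^2\log V$ condition is sharp (Theorem 3). In particular, honesty and a second moment, the two properties from which KS extend their theorem to variable targets, do not suffice. Fourth, we derive the limit laws for KOWATE and KOSATE with no condition on the selected weights (Theorem 4).

Section 2 gives notation and assumptions. Section 3 reviews KOM and states the results, and Section 4 concludes. All proofs are in Section 6 of the Supplementary Material.

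## 2 Generalized Average Treatment Effect

We observe $n$ independent and identically distributed units. Unit $i$ has covariates $X_i\in\mathcal X$ with law $P$, a study indicator $S_i$, a treatment $T_i\in\{0,1\}$ and potential outcomes $Y_i(0),Y_i(1)$. When $S_i=1$ we observe $Y_i=Y_i(T_i)$. Write
$$D_{ti}=S_i\,\mathbb I[T_i=t],\qquad e_t(x)=\mathbb P(D_{ti}=1\mid X_i=x),\qquad g_t(x)=\mathbb E[Y_i(t)\mid X_i=x].$$
Let $\epsilon_{ti}=Y_i(t)-g_t(X_i)$, with conditional variance $\sigma_t^2(X_i)$. The design is $H_{1:n}=\{X_{1:n},T_{1:n},S_{1:n}\}$. We write $\mathbb P_n$ for an average over the $n$ units.

A *target* is an element of $\mathcal V_n=\{V\in[0,\infty)^n:\mathbb P_nV=1\}$. The GATE and its weighted estimator are
$$\tau_V=\mathbb P_n[V\{g_1(X)-g_0(X)\}],\qquad \hat\tau_W=\mathbb P_n[W(D_1-D_0)Y].$$
The following assumptions hold throughout.

**Assumption 1 (Ignorability).** $Y_i(t)\perp T_i\mid X_i,S_i=1$ and $Y_i(t)\perp S_i\mid X_i$.

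**Assumption 2 (Positivity).** $e_t(X)>0$ almost surely for $t=0,1$.

**Assumption 3 (Honesty).** $V$ and $W$ are measurable functions of $H_{1:n}$. Independent randomization may be appended to $H_{1:n}$.

**Assumption 4 (Outcome model).** For $t=0,1$, $g_t$ belongs to the separable reproducing kernel Hilbert space $\mathcal H_t$ of a measurable kernel $\mathcal K_t$, and $\sigma_t^2(x)\le\bar\sigma^2<\infty$.

## 3 Kernel Optimal Matching for a data-dependent GATE

We first recall the KOM criterion (Section 3.1) and bound it over all targets (Section 3.2). We then give the asymptotic consequences (Section 3.3), show that the moment condition is sharp (Section 3.4), and treat optimized targets (Section 3.5).

### 3.1 Worst-case CMSE

With $B_t=\mathbb P_n[(D_tW-V)g_t(X)]$, the error decomposes as
$$\hat\tau_W-\tau_V=B_1-B_0+\mathbb P_n[W(D_1\epsilon_1-D_0\epsilon_0)].\tag{1}$$
Given $H_{1:n}$, the last term is an average of independent centered variables. Fix $\lambda_0,\lambda_1>0$ and define
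$$\Delta_t(W,V)=\big\|\mathbb P_n[(D_tW-V)\mathcal K_t(X,\cdot)]\big\|_{\mathcal H_t},\qquad 
\mathfrak C_t(W,V)=\Delta_t^2(W,V)+\frac{\lambda_t}{n}\mathbb P_n[D_tW^2].$$
Put $\mathfrak C=\mathfrak C_0+\mathfrak C_1$ and $\|g\|^2=\|g_0\|_{\mathcal H_0}^2+\|g_1\|_{\mathcal H_1}^2$. Since $|B_t|\le\|g_t\|_{\mathcal H_t}\Delta_t$, the conditional mean squared error (CMSE) satisfies
$$\mathbb E[(\hat\tau_W-\tau_V)^2\mid H_{1:n}]\le\max\{\|g\|^2,\bar\sigma^2/\lambda_0,\bar\sigma^2/\lambda_1\}\,\mathfrak C(W,V).\tag{2}$$
The KOM weights $W^*=W^*(V)$ minimize $\mathfrak C(W,V)$ over
$$\mathcal W=\{W\ge0:\ \mathbb P_n[D_0W]=\mathbb P_n[D_1W]=1\}.$$
The problem separates across the two arms. It is feasible when both arms are nonempty, which has probability tending to one.

### 3.2 Bounding the worst-case CMSE over all targets

Let $\kappa_t=\max_i\mathcal K_t(X_i,X_i)$ and
$$r_i=\sum_{t=0,1}\frac{\lambda_t+\kappa_t}{e_t(X_i)},\qquad p_i^V=\frac{r_iV_i^2}{\sum_jr_jV_j^2}.$$
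For a prespecified target, comparison with inverse probability weights gives a bound of order $\mathbb P_n[rV^2]/n$, and $p_i^V$ is the share of unit $i$ in that bound. Write $\mathrm{KL}(p\|\pi)=\sum_ip_i\log(p_i/\pi_i)$.

**Theorem 1.** *There is a universal constant $C$ with the following property. Let $\pi$ be any probability vector with positive entries that depends only on $X_{1:n}$. Then there is a function $Z\ge0$ of $H_{1:n}$, with $\mathbb E[Z\mid X_{1:n}]\le1$, such that whenever both arms are nonempty,*
$$\mathfrak C(W^*(V),V)\le \frac{C\,\mathbb P_n[rV^2]}{n}\Big\{1+Z+\mathrm{KL}(p^V\|\pi)\Big\}\qquad\text{simultaneously for all }V\in\mathcal V_n .$$

The vector $\pi$ enters only the analysis. If $V$ is prespecified, we may take $\pi$ to be the average of $p^V$ and the uniform vector, and the entropy is at most $\log2$. If $\pi$ is uniform, the entropy is at most $\log n$ for every target. If $V$ is uniform on a subset of $\rho n$ units and $r_i$ is constant, the entropy relative to uniform $\pi$ is $\log(1/\rho)$, however the subset was found.

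The theorem is conditional on $X_{1:n}$. The kernels may therefore depend on $X_{1:n}$, as they do under Mahalanobis scaling.

### 3.3 Consistency

Let $L(x)=1+\log\max(x,1)$ and
$$m(x)=\sum_{t=0,1}\frac{1+\mathcal K_t(x,x)}{e_t(x)}.$$
Let $a_{1:n}$ be any positive reference vector that is a function of $X_{1:n}$, for example $a_i=1$. Define
$$\zeta_i=m(X_i)\{V_i^2L(V_i/a_i)+a_i^2\}.$$
We call $\zeta$ *uniformly integrable* if, for all $\delta>0$,
$$\lim_{M\to\infty}\limsup_{n\to\infty}\mathbb P\big(\mathbb P_n[\zeta\,\mathbb I[\zeta>M]]>\delta\big)=0.$$
The next assumption is used only for asymptotic normality.

**Assumption 5 (Regularity).** $\mathcal X$ is a compact metric space equal to the support of $P$, and both kernels are continuous. The $\sigma_t^2$ are bounded away from zero, and $\mathbb E[|\epsilon_t|^{2+\gamma}\mid X]$ is bounded for some $\gamma>0$. Moreover, one of the following holds:

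- (a) $1/\mathbb P_n[V\,\mathbb I[X\in O]]=O_p(1)$ for every nonempty open $O\subset\mathcal X$;
- (b) for $t=0,1$, a function in $\mathcal H_t+\mathbb R$ that vanishes with positive $P$-probability vanishes on all of $\mathcal X$.

Condition (b) places no restriction on the target. By real analyticity, it holds for Gaussian and polynomial kernels whenever $X$ has a Lebesgue density.

**Theorem 2.** *Let $V\in\mathcal V_n$ be any sequence of honest targets with $\mathbb P_n\zeta=O_p(1)$.*

*(i) We have $\mathfrak C(W^*,V)=O_p(1/n)$ and $\hat\tau_{W^*}-\tau_V=O_p(n^{-1/2})$.*

*(ii) If $\zeta$ is uniformly integrable, then for $t=0,1$,*
$$n\Delta_t^2(W^*,V)+\lambda_t\mathbb P_n[D_tW^{*2}]\le\lambda_t\,\mathbb P_n\!\left[\frac{V^2}{e_t(X)}\right]+o_p(1).$$

*(iii) Under Assumption 5, the conditional bias $B_1-B_0$ is $o_p(n^{-1/2})$, and*
$$\frac{\sqrt n(\hat\tau_{W^*}-\tau_V)}{s_n}\Rightarrow N(0,1),\qquad s_n^2=\sum_t\mathbb P_n[D_tW^{*2}\sigma_t^2(X)].$$

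Three special cases show how this relates to earlier results.

*Prespecified targets.* If $V$ depends only on $X_{1:n}$, take $a_i=\max\{V_i,m(X_i)^{-1/2}\}$. Then $\zeta_i\le2m(X_i)V_i^2+1$, and no logarithm appears. Under strict overlap and with bounded kernels, which the proof in KS uses, this recovers their second moment condition. In that setting the rate also carries over to $V_i\propto v(X_i,T_i,S_i)$ with $\mathbb E v^2<\infty$, because replacing $v$ by $\mathbb E[v\mid X]$ moves $\mathbb P_n[V\mathcal K_t(X,\cdot)]$ by $O_p(n^{-1/2})$.

*Arbitrary targets.* Under strict overlap and with bounded kernels, take $a_i=1$. Part (i) then needs only $\mathbb P_n[V^2L(V)]=O_p(1)$. Part (ii) holds if $\mathbb P_nV^{2+\delta}=O_p(1)$ for some $\delta>0$.

*Arbitrary subsamples.* If $\mathbb E\,m(X)<\infty$, parts (i) and (ii) cover every outcome-free rule that keeps a fraction of the sample bounded away from zero. This includes trimming on an inconsistent propensity estimate fitted to the same data.

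When the variances $\sigma_t^2$ are constant, part (ii) gives
$$s_n^2\le\mathbb P_n\big[V^2\{\sigma_0^2/e_0(X)+\sigma_1^2/e_1(X)\}\big]+o_p(1).$$
For a prespecified function of the covariates, the right side is the sample version of the efficient variance in Crump et al. (2009). Selecting the target from the design therefore does not inflate this variance formula to first order.

### 3.4 Is the logarithm necessary?

Consider a randomized experiment in which $S_i=1$, $T_i$ is a fair coin independent of $X_i$, and the residuals are standard normal and independent of the design. Let $\mathbb P(X=j^2)\propto j^{-2}$ for $j=1,2,\dots$, and let $\mathcal K_t(x,x')=\exp\{-(x-x')^2\}$.

**Theorem 3.** *Let $\Lambda:[0,\infty)\to[1,\infty)$ be nondecreasing with $\Lambda(v)=o(\log v)$, and put $\omega_n=\log n/\Lambda(\sqrt n)\to\infty$. In the experiment above there are honest targets, symmetric in the units, with $\mathbb P_n[V^2\Lambda(V)]\le\Lambda(1)+4$ surely, for which the following hold with probability tending to one, for some $c>0$.*

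*(i) $\operatorname{Var}(\hat\tau_{W^*}\mid H_{1:n})\ge c\,\omega_n/n$.*

*(ii) Every estimator $\hat\tau$, linear or not, satisfies $\sup_{\|g\|\le1}\mathbb E_g[(\hat\tau-\tau_V)^2\mid H_{1:n}]\ge c\,\omega_n/n$.*

*Moreover, $\sqrt n\,|\hat\tau_{W^*}-\tau_V|\to\infty$ in probability for every $g$, including $g=0$.*

Taking $\Lambda\equiv1$ gives honest targets with $\mathbb E V_i^2\le5$ for which KOM is not root-$n$ consistent. For these targets, the lower bound $\log n/n$ matches Theorem 1.

### 3.5 What do KOWATE and KOSATE achieve?

KS minimize $\mathfrak C(W,V)$ jointly over $W\in\mathcal W$ and $V\in\mathcal V$. For KOWATE, $\mathcal V=\mathcal V_n$, and we set $\rho=0$ and $1/\rho=\infty$. For KOSATE, $\mathcal V=\mathcal V_n\cap\{0,n/n'\}^n$, and we suppose that $n'/n\to\rho\in(0,1)$. Define
$$q=\frac{\lambda_0}{e_0}+\frac{\lambda_1}{e_1},\qquad v=\min\Big\{\frac1\rho,\frac cq\Big\},\qquad w_t=\frac v{e_t},$$
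where $c$ is determined by $\mathbb E\,v(X)=1$. Thus $v$ is an overlap weight capped at $1/\rho$.

**Theorem 4.** *Suppose that $\mathbb E\,\mathcal K_t(X,X)<\infty$ for $t=0,1$ and that $\mathcal H_0\cap\mathcal H_1$ is dense in $L^2(P)$. Let $(W^*,V^*)$ solve the KOWATE or KOSATE problem. Then $\Delta_t(W^*,V^*)=o_p(n^{-1/2})$, $\mathbb P_n[D_t\{W^*-w_t(X)\}^2]=o_p(1)$, and*
$$\sqrt n(\hat\tau_{W^*}-\tau_{V^*})\Rightarrow N\Big(0,\ \mathbb E\big[v^2(\sigma_0^2/e_0+\sigma_1^2/e_1)\big]\Big).$$
*If the $\sigma_t^2$ are constant and proportional to the $\lambda_t$, the KOSATE variance is strictly smaller than the trimmed variance $\rho^{-2}\mathbb E[\mathbb I_A(\sigma_0^2/e_0+\sigma_1^2/e_1)]$ for every set $A$ with $P(A)=\rho$.*

KOSATE was introduced as the kernel analogue of propensity score trimming. Theorem 4 shows that the two differ in the limit. Although each unit is either kept or dropped, KOSATE thins the regions of poor overlap and removes none of them.

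## 4 Conclusion

KOM keeps its root-$n$ rate and the usual variance bound when the target population is selected from the design in an arbitrary way. For bounded kernels under strict overlap, the cost of this freedom for the rate is exactly one logarithm in the moment condition on the target. Our results keep the correct specification assumption of KS, and neither the target nor the kernel may be chosen using the outcomes. The central limit theorem for general targets also uses compactness. We leave these extensions open.

# SUPPLEMENTARY MATERIAL

## 5 Related work

Root-$n$ consistency of kernel balancing for fixed estimands is due to Kallus (2020) and Wong and Chan (2018). Hirshberg et al. (2019) prove efficiency of the minimax linear estimator with signed weights, for a target defined by a fixed function of each unit's covariates and treatment. Hirshberg and Wager (2021) prove efficiency of a regression-augmented version for a fixed linear functional. They need only a square-integrable Riesz representer, so dispensing with strict overlap is not new for fixed targets. What Theorem 2 adds is the arbitrary dependence of the target on the design.

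Some forms of selection have been studied. Kallus (2018) gives bounds that are uniform over a class of policies and depend on its Rademacher complexity. There the policy may also be selected using outcomes. Yang and Ding (2017) analyze trimming on an estimated parametric propensity score. Armstrong and Kolesár (2021) give optimal inference conditionally on the design, in terms of the value of a design-dependent optimization problem. Theorem 1 bounds such a value for all targets under random assignment. Chen et al. (2021) show that kernel weights which balance the two arms against each other converge to overlap weights. This is the closest precedent for the KOWATE case of Theorem 4. We know of no earlier limit theorem for KOSATE.

For signed, unnormalized weights, matrix sampling inequalities (Rudelson, 1999; Tropp, 2012) yield a simultaneous bound with a factor $\log n$. Theorem 1 replaces that factor by a relative entropy and respects nonnegativity. Its form resembles a PAC-Bayesian bound (McAllester, 1999), but the entropy is over units, not over selection rules.

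The proofs borrow several ideas. Covering a Hilbert ball by mistake-driven updates follows Zhang (2002). The union bound over short descriptions is a sample compression argument (Littlestone and Warmuth, 1986), combined with the usual ghost sample. Spending one norm budget across all scales is in the spirit of van Handel (2018). The rounding step in Theorem 4 is a form of pivotal or pipage rounding (Deville and Tillé, 1998; Ageev and Sviridenko, 2004).

## 6 Omitted proofs

### 6.1 Three lemmas

We use the following *greedy step* in a Hilbert space. If $\|u\|\le1$ and $|\langle f-y,u\rangle|>s>0$, then adding $s\operatorname{sign}(\langle f-y,u\rangle)\,u$ to $y$ lowers $\|f-y\|^2$ by at least $s^2$.

In the first two lemmas, $D_1,\dots,D_n$ are independent Bernoulli variables with means $e_i>0$, and all other inputs are deterministic. Given $b_i>0$, put $k_i=\lceil\log_2b_i\rceil$. For integers $k\ge k_i$ define
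$$\ell_{ik}=1+k-k_i,\qquad s_{ik}=2^k\sqrt{\ell_{ik}},\qquad \psi_i(x)=\sum_{k\ge k_i}4^k\,\mathbb I[x>3s_{ik}].$$

**Lemma 1.** *(a) For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$, depending only on $\varepsilon$, such that for all $w\ge0$ and $x\in\mathbb R$,*
$$wx\le\varepsilon\psi_i(x)+C_\varepsilon\{w^2L(w/b_i)+b_i^2\}.$$
*(b) Let $u_1,\dots,u_n$ be vectors of norm at most one in a Hilbert space. There is a function $R\ge0$ of $D_{1:n}$, with $\mathbb ER\le20\sum_ie_ib_i^2$, such that for all $f$,*
$$\sum_ie_i\psi_i(\langle f,u_i\rangle)\le4\sum_iD_i\langle f,u_i\rangle_+^2+6\|f\|^2+R.$$

*Proof.* (a) If $x\le3\cdot2^{k_i}$, then $wx\le6wb_i\le3(w^2+b_i^2)$. Otherwise let $k$ be the largest integer with $x>3s_{ik}$, and put $\ell=\ell_{ik}$. Then $\psi_i(x)\ge4^k$ and $x\le3s_{i,k+1}\le9\cdot2^k\sqrt\ell$. We are done unless $wx>\varepsilon4^k$. In that case
$$2^k<9w\sqrt\ell/\varepsilon,\qquad\text{and so}\qquad wx\le81w^2\ell/\varepsilon.$$
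Since $2^k\ge2^{\ell-1}b_i$ and $\ell\le2^{\ell-1}$, the first inequality gives $2^{(\ell-1)/2}<9w/(\varepsilon b_i)$. Hence $\ell$ is at most a multiple of $L(w/b_i)$ that depends only on $\varepsilon$.

(b) Write $x_i=\langle f,u_i\rangle$. We use
$$\sum_{k\le l}4^k=\tfrac43\,4^l,\qquad \psi_i(x)\le\sum_{k\in\mathbb Z}4^k\,\mathbb I[x>2^k]\le\tfrac43x_+^2.\tag{3}$$
Let $D'$ be an independent copy of $D$, and let $I=\{i:D_i\ne D_i'\}$. Given $I$, the variables $D_i'-3D_i$, $i\in I$, are independent and uniform on $\{1,-3\}$. Below, $k$ ranges over the integers $k\ge\min_ik_i$.

*Step 1: a union bound that does not involve $f$.* Let $\mathcal N_k$ be the countable set of finitely supported integer arrays $N=(N_{il})$, indexed by $i\in I$ and $l\ge\max(k,k_i)$. For $N\in\mathcal N_k$ put
$$|N|=\sum_{i,l}\ell_{il}|N_{il}|,\qquad y(N)=\sum_{i,l}N_{il}s_{il}u_i,$$
$$A_k(N)=\{i\in I:\ k_i\le k,\ \langle y(N),u_i\rangle>2s_{ik}\},$$
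$$R_k=\sup_{N\in\mathcal N_k}\Big\{\sum_{i\in A_k(N)}(D_i'-3D_i)-4|N|\Big\}.$$
Taking $N=0$ shows that $R_k\ge0$. Each $A_k(N)$ is determined by $I$, and $\exp(1/2)+\exp(-3/2)<2$. Therefore
$$\mathbb E[\exp(R_k/2)\mid I]\le\sum_{N\in\mathcal N_k}\exp(-2|N|)=\prod_{i,l}\frac{1+\exp(-2\ell_{il})}{1-\exp(-2\ell_{il})}\le\exp\Big\{3\sum_{i,l}\exp(-2\ell_{il})\Big\}.$$
By Jensen's inequality and (3),
$$\mathbb E\Big[\sum_k4^kR_k\,\Big|\,I\Big]\le8\sum_{i\in I}\sum_{l\ge k_i}4^l\exp(-2\ell_{il})=\frac{8}{\exp(2)-4}\sum_{i\in I}4^{k_i}\le10\sum_{i\in I}b_i^2.$$
Set $R=\mathbb E[\sum_k4^kR_k\mid D]$. Since $\mathbb P(i\in I)\le2e_i$, we have $\mathbb ER\le20\sum_ie_ib_i^2$.

*Step 2: describing $f$ at all scales with one budget.* Start from $y=0$ and run through the scales $k$ in decreasing order. At scale $k$, as long as some $i\in I$ with $k_i\le k$ has $|\langle f-y,u_i\rangle|>s_{ik}$, make a greedy step of size $s_{ik}$ along $u_i$. No step occurs when $2^k\ge\|f\|$. Each step lowers $\|f-y\|^2$ by at least $4^k\ell_{ik}$, so the procedure terminates.

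Let $N_{ik}$ be the net signed number of steps along $u_i$ at scale $k$. Let $N^k\in\mathcal N_k$ record the scales $l\ge k$. Then $\sum_{i,l}4^l\ell_{il}|N_{il}|\le\|f\|^2$, and (3) gives
$$\sum_k4^k|N^k|\le\tfrac43\|f\|^2.\tag{4}$$
At the end of scale $k$, we have $|\langle f-y(N^k),u_i\rangle|\le s_{ik}$ for all $i\in I$ with $k_i\le k$. For these $i$,
$$x_i>3s_{ik}\ \Longrightarrow\ i\in A_k(N^k)\ \Longrightarrow\ x_i>2^k.$$

*Step 3: summing over scales.* By these implications and the definition of $R_k$,
$$\sum_{i\in I:\,k_i\le k}D_i'\,\mathbb I[x_i>3s_{ik}]\le3\sum_{i\in I}D_i\,\mathbb I[x_i>2^k]+4|N^k|+R_k.$$
Multiply by $4^k$, sum over $k$, and apply (3) and (4). For $i\notin I$, use $D_i'\psi_i(x_i)=D_i\psi_i(x_i)\le4D_i(x_i)_+^2$. This gives
$$\sum_iD_i'\psi_i(x_i)\le4\sum_iD_i(x_i)_+^2+\tfrac{16}3\|f\|^2+\sum_k4^kR_k.$$
The inequality holds for every $f$, $D$ and $D'$. Integrating over $D'$ proves (b). ∎

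The next lemma treats balancing without the normalization constraint. Let $z_i$ be vectors in a Hilbert space, let $\theta>0$, and let $\nu_i\ge\max(\|z_i\|,\sqrt\theta)$. For $V\in[0,\infty)^n$ and $a_i>0$, define
$$J(V)=\min_{W\ge0}\Big\{\Big\|\sum_i(V_i-D_iW_i)z_i\Big\|^2+\theta\sum_iD_iW_i^2\Big\},\qquad \xi_i=\frac{\nu_i^2}{e_i}\{V_i^2L(V_i/a_i)+a_i^2\}.$$
At a minimizer, put $f=\sum_i(V_i-D_iW_i)z_i$ and $f_i=\langle f,z_i\rangle$. Let $\psi_i$ and $R$ be as in Lemma 1, with $u_i=z_i/\nu_i$ and $b_i=\nu_ia_i/e_i$. Thus $R$ does not depend on $V$, and $\mathbb ER\le20\sum_i\nu_i^2a_i^2/e_i$.

**Lemma 2.** *For all $V\ge0$ and $\varepsilon\in(0,1)$,*
$$J(V)=\|f\|^2+\theta^{-1}\sum_iD_i(f_i)_+^2=\sum_iV_if_i,\tag{5}$$
$$\sum_ie_i\psi_i(f_i/\nu_i)\le6J(V)+R,\qquad V_if_i\le\varepsilon e_i\psi_i(f_i/\nu_i)+C_\varepsilon\xi_i.\tag{6}$$
*Consequently $J(V)\le C_0\sum_i\xi_i+R$ for a universal constant $C_0$.*

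*Proof.* The optimality conditions give $\theta W_i=(f_i)_+$ whenever $D_i=1$, which is the first equality in (5). The second follows from $\|f\|^2=\sum_i(V_i-D_iW_i)f_i$.

The first inequality in (6) follows from Lemma 1(b), (5) and $\nu_i^2\ge\theta$. The second is Lemma 1(a) with $w=\nu_iV_i/e_i$ and $x=f_i/\nu_i$, multiplied by $e_i$.

Finally, take $\varepsilon=1/12$ and sum over $i$. This gives $J\le J/2+R/12+C_{1/12}\sum_i\xi_i$. ∎

To restore normalization in arm $t$, write $\bar W=\mathbb P_n[D_tW]$ and $\mu_V=\mathbb P_n[V\mathcal K_t(X,\cdot)]$. If $\bar W>0$, the triangle inequality gives
$$\Delta_t(W/\bar W,V)\le\{\Delta_t(W,V)+|1-\bar W|\,\|\mu_V\|\}/\bar W.\tag{7}$$

**Lemma 3.** *Let $z$ be a measurable map from $\mathcal X$ to a separable Hilbert space, let $\varphi$ be bounded and Lipschitz, and let $A<\infty$. Then*
$$\sup_{\|f\|\le A\sqrt n}\big|\mathbb P_n[\{e_t(X)-D_t\}\varphi(\langle f,z(X)\rangle)]\big|=o_p(1).$$

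*Proof.* We may assume that $\varphi$ is 1-Lipschitz and bounded by one. Fix $\delta,\eta>0$. By separability, there are $c_1,\dots,c_d$ such that $z(X)$ lies within $\eta$ of some $c_j$ with probability at least $1-\delta$. Let $G$ be the set of units for which this occurs, and assign such a center $c_{j(i)}$ to each $i\in G$.

Given $f$, start from $y=0$ and make greedy steps of size $\delta/\eta$ along the vectors $\{z(X_i)-c_{j(i)}\}/\eta$, $i\in G$. After at most $n_0=\lfloor A^2\eta^2n/\delta^2\rfloor$ steps,
$$|\langle f-y,z(X_i)-c_{j(i)}\rangle|\le\delta\qquad\text{for all }i\in G.$$
There are at most $\binom{2n+n_0}{n_0}$ possible values of $y$. Rounding each $\langle f,c_j\rangle$ to a multiple of $\delta$ gives $O(n^{d/2})$ further choices. We obtain a family, determined by $X_{1:n}$, that approximates every vector $(\langle f,z(X_i)\rangle)_{i\in G}$ to within $2\delta$ in each coordinate.

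If $\eta$ is small enough, this family has at most $\exp(n\delta^2)$ members for large $n$. For each member, Hoeffding's inequality given $X_{1:n}$ shows that the corresponding sum over $G$ exceeds $n\delta$ in absolute value with probability at most $2\exp(-2n\delta^2)$. With probability tending to one, at most $2\delta n$ units lie outside $G$. The supremum is therefore at most $5\delta$ with probability tending to one. ∎

### 6.2 Proof of Theorem 1

Condition on $X_{1:n}$. For arm $t$, put $\beta_t=\lambda_t+\kappa_t$ and apply Lemma 2 with
$$z_i=(\mathcal K_t(X_i,\cdot),\sqrt{\beta_t})\in\mathcal H_t\oplus\mathbb R,\qquad \theta=\lambda_t,\qquad\nu_i^2=2\beta_t,\qquad a_i=\sqrt{\pi_i/r_i}.$$
Denote the resulting value and remainder by $J_t$ and $R^{(t)}$. Since $\sum_t2\beta_t/e_t(X_i)=2r_i$, the variable $Z=(R^{(0)}+R^{(1)})/40$ has conditional mean at most one.

Let $V\in\mathcal V_n$ and let $W$ attain $J_t(V)$. Then
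$$J_t(V)/n^2=\mathfrak C_t(W,V)+\beta_t(1-\bar W)^2.$$
If $\bar W\ge1/2$, then (7) and $\|\mu_V\|^2\le\kappa_t$ give $\mathfrak C_t(W/\bar W,V)\le8J_t(V)/n^2$. If $\bar W<1/2$, then $J_t(V)/n^2\ge\beta_t/4$, while every feasible weight vector has $\mathfrak C_t\le4\kappa_t+\lambda_t\le4\beta_t$. In both cases,
$$\mathfrak C_t(W^*,V)\le16J_t(V)/n^2.$$

Put $Q=\sum_ir_iV_i^2$. The function $J_t$ is homogeneous of degree two, and Lemma 2 holds for all nonnegative vectors at once. Applying it to $V/\sqrt Q$ gives
$$J_0(V)+J_1(V)\le Q\Big[2C_0\Big\{2+\tfrac12\sum_ip_i^V\log\max(p_i^V/\pi_i,1)\Big\}+40Z\Big].$$
Since $p\log(\pi/p)\le\pi$ for positive numbers $p$ and $\pi$, the sum is at most $\mathrm{KL}(p^V\|\pi)+1$. ∎

### 6.3 Proof of Theorem 2

Fix an arm $t$ and drop it from $D_t$, $e_t$ and $\mathcal K_t$. Replacing $a_i$ by $\max\{a_i,m(X_i)^{-1/2}\}$ raises $\zeta_i$ by at most one, which preserves the hypotheses. We may therefore assume that $m(X_i)a_i^2\ge1$.

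**Part (i).** Fix $\theta\in(0,1]$. Apply Lemma 2 conditionally on $X_{1:n}$, with $z_i=(\mathcal K(X_i,\cdot),1)$ and $\nu_i=\|z_i\|$. Then $\xi_i\le\zeta_i$ and
$$\mathbb E[R\mid X_{1:n}]\le20n\,\mathbb P_n[ma^2]=O_p(n).$$
By the conditional Markov inequality, $R=O_p(n)$. Hence $J=J(V)=O_p(n)$.

The minimizer $W$ satisfies
$$\Delta_t^2(W,V)+(1-\bar W)^2\le J/n^2,\qquad \mathbb P_n[DW^2]\le J/(\theta n).$$
In particular $\bar W=1+o_p(1)$. Also $\|\mu_V\|^2\le\mathbb P_n[V^2\mathcal K(X,X)]\le\mathbb P_n\zeta$. By (7) and the Cauchy–Schwarz inequality,
$$n\mathfrak C_t(W^*,V)\le n\mathfrak C_t(W/\bar W,V)\le\bar W^{-2}\Big(1+\mathbb P_n\zeta+\frac{\lambda_t}\theta\Big)\frac Jn.\tag{8}$$
The right side is $O_p(1)$. Now (2) and the conditional Markov inequality prove (i).

**Part (ii).** We show that, for each fixed $\theta\in(0,1]$,
$$J/n\le\theta\,\mathbb P_n[V^2/e]+o_p(1).\tag{9}$$
Together with (8) and $\mathbb P_n[V^2/e]\le\mathbb P_n\zeta$, this gives
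$$n\mathfrak C_t(W^*,V)\le\lambda_t\mathbb P_n[V^2/e]+\theta(1+\mathbb P_n\zeta)\mathbb P_n\zeta+o_p(1).$$
Since $\theta$ is arbitrary, (ii) follows.

Fix $U>0$ and let $\chi(x)=\min(x_+,U)$. Inside $\mathbb P_n$, we write $f$ for the values $f_i$. By (5), $J/n\le2\mathbb P_n[Vf]-\theta^{-1}\mathbb P_n[Df_+^2]$. Using $2V\chi\le\theta V^2/e+e\chi^2/\theta$, we obtain
$$\frac Jn\le\theta\,\mathbb P_n[V^2/e]+\theta^{-1}\mathbb P_n[(e-D)\chi(f)^2]+2\,\mathbb P_n[Vf\,\mathbb I[f>U]].\tag{10}$$
Since $\|f\|^2\le J=O_p(n)$, Lemma 3 shows that the middle term is $o_p(1)$ for each $U$.

For the last term, put $\Psi=n^{-1}\sum_ie_i\psi_i(f_i/\nu_i)$. By (6), $\Psi=O_p(1)$, and for all $\varepsilon\in(0,1)$ and $M'>0$,
$$\mathbb P_n[Vf\,\mathbb I[f>U]]\le\varepsilon\Psi+C_\varepsilon\big\{\mathbb P_n[\zeta\,\mathbb I[\zeta>M']]+M'\,\mathbb P_n\mathbb I[f>U]\big\}.$$
Suppose that $m(X_i)\le M$ and $\zeta_i\le M$. Then $e_i\ge1/M$, $1\le\nu_i\le\sqrt M$ and $M^{-1/2}\le a_i\le M^{1/2}$, so $M^{-1/2}\le b_i\le M^2$. By the definition of $\psi_i$, such units satisfy $e_i\psi_i(U/\nu_i)\ge c_M(U)$, for a deterministic $c_M(U)$ that tends to infinity with $U$. As $\psi_i$ is nondecreasing, for large $U$,
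$$\mathbb P_n\mathbb I[f>U]\le\mathbb P_n\mathbb I[m>M]+\frac{\mathbb P_n\zeta}M+\frac{\Psi}{c_M(U)}.$$
Choose $\varepsilon$ small, and then $M'$, $M$ and $U$ large, in that order. By uniform integrability and the almost sure finiteness of $m(X)$, the last term in (10) becomes arbitrarily small, with arbitrarily high limiting probability. This proves (9).

**Part (iii).** We first prove
$$\sqrt n\,B_t=o_p(1),\qquad\max_iD_iW_i^*/\sqrt n=o_p(1).\tag{11}$$

Almost surely, the measures $\mathbb P_n[\delta_X]$ and $\mathbb P_n[D\delta_X]$ converge weakly to $P$ and $e\,dP$. Both limits have support $\mathcal X$. Fix $\varepsilon>0$. By (i), there are a constant $M$ and events $E_n$, of probability at least $1-\varepsilon$ for large $n$, on which $n\mathfrak C_t\le M$ and $\mathbb P_nV^2\le M$.

Under condition (a), let $O_1,O_2,\dots$ be a countable base of nonempty open sets. At a further cost $\varepsilon2^{-k}$ in probability for each $k$, we can arrange that $\mathbb P_n[V\mathbb I[X\in O_k]]\ge1/M_k$ on $E_n$ for all $n\ge n_k$, for some constants $M_k$ and $n_k$.

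It now suffices to fix a sample path on which the weak convergence holds, and to prove both limits along those $n$ for which $E_n$ occurs.

Put $F_n=n^{-1/2}\sum_i(V_i-D_iW_i^*)\mathcal K(X_i,\cdot)$, so that $\|F_n\|^2\le M$. The optimality conditions of KOM give a scalar $\alpha_n$ such that $h_n=F_n+\alpha_n$ satisfies
$$\lambda_tW_i^*=\sqrt n\,h_n(X_i)_+\qquad\text{whenever }D_i=1.\tag{12}$$
Since $\sum_i(V_i-D_iW_i^*)=0$, the computation leading to (5) gives
$$\mathbb P_n[Vh_n]=\sqrt n\,\mathfrak C_t\to0,\qquad\mathbb P_n[D(h_n)_+^2]\le\lambda_t\mathfrak C_t\to0.\tag{13}$$
In particular, $\alpha_n=\mathbb P_n[Vh_n]-\mathbb P_n[VF_n]$ is bounded.

Every subsequence thus has a further subsequence along which $\alpha_n$ converges and $F_n\to F$ weakly in $\mathcal H_t$. The set $\{\mathcal K(x,\cdot):x\in\mathcal X\}$ is compact, so $h_n$ converges uniformly to $h=F+\lim\alpha_n$. The second limit in (13) forces $h\le0$ on $\mathcal X$. The first then gives $\mathbb P_n[V|h|]\to0$.

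Under (a), this implies $h\equiv0$ by continuity. Under (b), for each $\delta>0$,
$$1=\mathbb P_nV\le\sqrt M\,\big(\mathbb P_n\mathbb I[|h|\le\delta]\big)^{1/2}+\mathbb P_n[V|h|]/\delta.$$
The portmanteau theorem gives $P(|h|\le\delta)\ge1/M$. Hence $P(h=0)\ge1/M$, and again $h\equiv0$.

In both cases $F$ is constant on $\mathcal X$. Therefore
$$\langle F_n,F\rangle=n^{-1/2}\sum_i(V_i-D_iW_i^*)F(X_i)=0,$$
and passing to the limit gives $F=0$. It follows that $F_n\to0$ weakly and $h_n\to0$ uniformly along the whole sequence. Since $\sqrt nB_t=-\langle F_n,g_t\rangle$, this and (12) prove (11).

Finally, $\mathbb P_n[D_tW^{*2}]$ is at least one and is $O_p(1)$, so $s_n^2$ is bounded away from zero. The conditional Lyapunov ratio of the noise term in (1) is at most a constant times
$$\sum_t\big(\max_iD_{ti}W_i^*/\sqrt n\big)^\gamma\,\mathbb P_n[D_tW^{*2}]=o_p(1).$$
Lyapunov's theorem, applied conditionally on $H_{1:n}$, completes the proof. ∎

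### 6.4 Proof of Theorem 3

**The target.** Let $k=(\log_2n)/16$, and let $N_j$ be the number of units with $X_i=j^2$. The set
$$\mathcal J=\{j:\ 2k\le n\,\mathbb P(X=j^2)\le3k\}$$
has size of order $\sqrt{n/k}$, and its elements are of that order too. For $j\in\mathcal J$, Chebyshev's inequality gives $\mathbb P(N_j\notin[k,4k])\le3/k$. By Markov's inequality, with probability tending to one, at least half of $\mathcal J$ has $N_j\in[k,4k]$.

Given $X_{1:n}$, each such cell independently contains exactly one treated unit with probability at least $2^{-4k}=n^{-1/4}$. With probability tending to one, some such cell does. Let $j_*$ be the first, and let $i_*$ be its treated unit.

Put $b=\{n/(k\Lambda(\sqrt n))\}^{1/2}$. For large $n$, we have $1\le b\le\sqrt n$ and $4kb\le n$. Set $V_i=b$ on cell $j_*$, and spread the remaining mass evenly over the other units, whose weights then lie in $[0,1]$. If there is no such cell, or if $n$ is small, set $V\equiv1$. In all cases,
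$$\mathbb P_n[V^2\Lambda(V)]\le\Lambda(1)+4kb^2\Lambda(\sqrt n)/n=\Lambda(1)+4.$$
When the cell exists, its total weight $\Gamma=bN_{j_*}$ satisfies $\Gamma^2\ge nk/\Lambda(\sqrt n)\ge n\omega_n/16$.

**Part (i).** Put
$$d_j=\sum_{i:X_i=j^2}(V_i-T_iW_i^*),\qquad f=\sum_jd_j\,\mathcal K_1(j^2,\cdot).$$
Then $\sum_jd_j=0$ and $\sum_j|d_j|\le2n$. As in (12), there is $\alpha$ such that $\lambda_1W_i^*=(f(X_i)+\alpha)_+$ for all treated units.

We claim that $\alpha>0$. If $d\equiv0$, then $f=0$, and the claim holds because some weight is positive. Otherwise, note that the off-diagonal row sums of the matrix $\mathcal K_1(j^2,j'^2)$ are at most $2\sum_{l\ge3}\exp(-l^2)<1$. Hence
$$\sum_{j:d_j<0}f(j^2)<\sum_{j:d_j<0}d_j+\sum_{j:d_j>0}d_j=0.$$
So some cell has both $d_j<0$ and $f(j^2)<0$. Since $d_j<0$, it contains a treated unit with positive weight, which forces $\alpha>0$.

Every other atom is at distance at least $j_*$ from $j_*^2$. Therefore
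$$\lambda_1W_{i_*}^*\ge f(j_*^2)\ge\Gamma-W_{i_*}^*-2n\exp(-j_*^2).$$
For large $n$, this gives $W_{i_*}^*\ge(\Gamma-1)/(1+\lambda_1)$. The conditional variance is at least $W_{i_*}^{*2}/n^2$, which proves (i).

Given $H_{1:n}$, the variable $\sqrt n(\hat\tau_{W^*}-\tau_V)$ is Gaussian, and its variance tends to infinity in probability. This proves the last assertion of the theorem.

**Part (ii).** Take $g_0=0$ and $g_1=\pm\mathcal K_1(j_*^2,\cdot)$. Both choices have $\|g\|=1$, and their values of $\tau_V$ differ by at least $2\Gamma/n$. The Kullback–Leibler divergence between the two conditional laws of the observed outcomes is
$$2\sum_iT_i\,\mathcal K_1(j_*^2,X_i)^2\le2\{1+n\exp(-2j_*^2)\}\le4$$
for large $n$. By the Bretagnolle–Huber inequality, the two error probabilities of any test sum to at least $\exp(-4)/2$. So, under one of the two laws, any estimator errs by at least $\Gamma/n$ with probability at least $\exp(-4)/4$. ∎

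### 6.5 Proof of Theorem 4

Let $\Omega=\mathbb E[qv^2]$. The functions $v$, $qv$ and $w_t\le c/\lambda_t$ are bounded.

**Step 1: $n\mathfrak C(W^*,V^*)\le\Omega+o_p(1)$.** Let $\tilde V_i=\min\{n/n',c_n/q(X_i)\}$, with the cap omitted for KOWATE, and choose $c_n$ so that $\mathbb P_n\tilde V=1$. The map $c'\mapsto\mathbb E\min(1/\rho,c'/q)$ is continuous, and it is strictly increasing while it is below $1/\rho$. By the law of large numbers, $c_n\to c$ and $\mathbb P_n[q\tilde V^2]\to\Omega$ almost surely.

The vector $\tilde V$ depends only on $X_{1:n}$, so we may take $a=\tilde V$. Then $\zeta_i\le2c_n^2m(X_i)/q(X_i)^2$. This is at most a constant times $c_n^2\sum_t\{1+\mathcal K_t(X_i,X_i)\}$, so $\zeta$ is uniformly integrable. Theorem 2(ii) gives
$$n\mathfrak C(W^*(\tilde V),\tilde V)\le\Omega+o_p(1).$$
This proves Step 1 for KOWATE.

For KOSATE we round $\tilde V$. Put $p_i=n'\tilde V_i/n\in[0,1]$ and $z_i=(\mathcal K_0(X_i,\cdot),\mathcal K_1(X_i,\cdot))$. Given $\delta>0$, choose a function $\bar z_i$ of $X_i$ that takes finitely many values, say $K$, and satisfies $\mathbb E\|z_i-\bar z_i\|^2\le\delta^2$. On $[0,1]^n$ define
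$$\Phi(x)=\Big\|\sum_i(x_i-p_i)z_i\Big\|^2+2\sum_ix_i(1-x_i)\|z_i-\bar z_i\|^2.$$
If $\bar z_i=\bar z_j$, then $\Phi$ is concave under transfers between $x_i$ and $x_j$, because
$$\|z_i-z_j\|^2\le2\|z_i-\bar z_i\|^2+2\|z_j-\bar z_j\|^2.$$
When both coordinates are fractional, we can therefore make one of them integral without changing their sum or increasing $\Phi$.

Start from $p$ and repeat this until at most $K$ fractional coordinates remain. Round those so that the total stays $n'$. The resulting $x\in\{0,1\}^n$ satisfies
$$\Big\|\sum_i(x_i-p_i)z_i\Big\|\le\Phi(p)^{1/2}+K\max_i\|z_i\|\le\sqrt n\,\{\delta+o_p(1)\},$$
where we used $\mathbb E\|z_i\|^2<\infty$. Since $\delta$ is arbitrary,
$$\min_{V\in\mathcal V}\|\mathbb P_n[(V-\tilde V)z]\|=o_p(n^{-1/2}).$$
Pairing a minimizing $V$ with $W^*(\tilde V)$ changes each $\Delta_t$ by $o_p(n^{-1/2})$. This completes Step 1.

**Step 2: $\sum_t\lambda_t\mathbb P_n[D_tW^*w_t]\ge\Omega-o_p(1)$.** Let $d=(c-q/\rho)_+$ for KOSATE. For KOWATE let $d=0$, and read $\mathbb E[d]/\rho$ as zero. Then $\lambda_0w_0+\lambda_1w_1=qv=c-d$, and $v=1/\rho$ wherever $d>0$. Hence $\Omega=c-\mathbb E[d]/\rho$.

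Given $\delta>0$, choose $h_1,\tilde d\in\mathcal H_0\cap\mathcal H_1$ within $\delta$ of $\lambda_1w_1$ and $d$ in $L^2(P)$. For KOWATE take $\tilde d=0$. Then $h_0=c-\tilde d-h_1$ belongs to $\mathcal H_0+\mathbb R$ and is within $2\delta$ of $\lambda_0w_0$.

Step 1 gives $\Delta_t=o_p(1)$ and $\mathbb P_n[D_tW^{*2}]\le\Omega/\lambda_t+o_p(1)$. Constants are balanced exactly, so $\mathbb P_n[D_tW^*h_t]=\mathbb P_n[V^*h_t]+o_p(1)$. By the Cauchy–Schwarz inequality, with constants $C',C''$ that do not depend on $\delta$,
$$\sum_t\lambda_t\mathbb P_n[D_tW^*w_t]\ge c-\mathbb P_n[V^*\tilde d]-C'\delta-o_p(1)\ge\Omega-C''\delta-o_p(1).$$
For KOSATE, the last inequality uses $\mathbb P_n[V^*\tilde d]\le(n/n')\,\mathbb P_n[d+|\tilde d-d|]$. Letting $\delta\to0$ completes Step 2.

**Step 3: conclusion.** By the law of large numbers, $\sum_t\lambda_t\mathbb P_n[D_tw_t^2]\to\Omega$. Expanding the square and using Steps 1 and 2,
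$$n\sum_t\Delta_t^2+\sum_t\lambda_t\mathbb P_n[D_t(W^*-w_t)^2]\le\Omega-2\Omega+\Omega+o_p(1)=o_p(1).$$
By (1) and the conditional Chebyshev inequality,
$$\sqrt n(\hat\tau_{W^*}-\tau_{V^*})=\sqrt n\,\mathbb P_n[D_1w_1\epsilon_1-D_0w_0\epsilon_0]+o_p(1).$$
The central limit theorem gives the stated law.

For the comparison with trimming, let $u=\mathbb I_A/\rho$ with $P(A)=\rho$. Since $\mathbb Eu=\mathbb Ev=1$,
$$\mathbb E[qv(u-v)]=\mathbb E[d\,(1/\rho-u)]\ge0.$$
Hence $\mathbb E[qu^2]\ge\Omega+\mathbb E[q(u-v)^2]$. The last expectation is positive, because $v>0$ almost surely while $u=0$ with probability $1-\rho$. When the $\sigma_t^2$ are proportional to the $\lambda_t$, the two variances are the same multiple of $\Omega$ and $\mathbb E[qu^2]$. ∎
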